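# Solving the General Replacement Model without Unimodality: Algorithms and Sharp Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barros, Dekker, Frenk and van Weeren showed that the parametric subproblems of the general single component replacement model reduce to a monotone equation if the marginal cost is unimodal. We show that $O(\log(1/\epsilon))$ exact evaluations still give an objective value within $\epsilon$ of the global optimum, for the model and for its subproblems, if the marginal cost rises, falls and rises again at unknown ages. An initial falling phase may be added if the marginal cost starts below the average cost and, for a subproblem, if its optimal value is nonpositive. The method needs the inverse of the denominator, and either a finite horizon or one sufficiently late age in the last rising phase. For a normalized family of models we determine the number of evaluations needed for every monotonicity pattern, up to absolute constants. Each pattern outside the above classes requires order $1/\epsilon$ evaluations, even with randomization.

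**Key words:** Fractional programming, replacement models, roller-coaster failure rate, global optimization, evaluation complexity.

## 1. Introduction

Aven and Dekker [1] observed that age replacement, block replacement, inspection and minimal repair are all instances of

$$\lambda_\star:=\inf_x g(x),\qquad g(x)=\frac{N(x)}{D(x)}=\frac{c+\int_0^x m(z)h(z)\,dz}{d+\int_0^x h(z)\,dz}, \tag{$P$}$$

where $m$ is the marginal cost of postponing maintenance. Barros, Dekker, Frenk and van Weeren [2] solve $(P)$ by Dinkelbach's algorithm [5], that is, through the subproblems

$$p(\lambda):=\inf_x g_\lambda(x),\qquad g_\lambda(x)=N(x)-\lambda D(x). \tag{$P_\lambda$}$$

Their main result on this model [2, Theorem 16] assumes that $m$ is unimodal (first decreasing, then increasing), that optimal solutions exist, and that $0$ is not optimal for $(P)$. For $\lambda\ge\lambda_\star$ the optimal solutions of $(P_\lambda)$ are then the roots of $m(x)=\lambda$ on the increasing branch, and bisection finds one in logarithmically many steps. Frenk, Dekker and Kleijn [6] also treat the unimodal case.

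Failure rates with an extra hump, known as modified bathtub and roller-coaster curves [8, 13], are not covered by these results. For a general $m$, [2] proposes to list all stationary points or to use Lipschitz optimization, which guarantees accuracy $\epsilon$ only after order $1/\epsilon$ evaluations. Our purpose is to find out exactly how far unimodality can be relaxed without losing the logarithmic bound.

Section 2 develops a bisection method whose assumptions need to hold only on an unknown initial part of the search interval. In Section 3.1 we extend the description of the optimal set to marginal costs of shape $\downarrow\uparrow\downarrow\uparrow$. In Section 3.2 we prove the logarithmic bound for these marginal costs, without knowledge of their turning points (Theorem 7). Section 4 gives matching lower bounds (Theorem 10). For normalized models on a finite horizon with $c-d\,m(0)\ge\kappa$, and for small $\kappa$ and $\epsilon$, the number of evaluations needed for $(P)$, and for $(P_\lambda)$ with $\lambda\ge\lambda_\star$, has the following order.

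| Shape of $m$ | Evaluations |
|---|---|
| $\uparrow$, $\ \uparrow\downarrow$, $\ \downarrow\uparrow$ (unimodal), $\ \uparrow\downarrow\uparrow$ | $\ln(1/\epsilon)$ |
| $\downarrow\uparrow\downarrow$, $\ \downarrow\uparrow\downarrow\uparrow$ | $\kappa^{-1}\ln(1+\kappa/\epsilon)$ |
| $\uparrow\downarrow\uparrow\downarrow$ and all longer shapes | $1/\epsilon$ |

We close the introduction with related work. Recent papers accelerate Dinkelbach's algorithm [3, 4] and determine minimax rates for its outer iteration [12]. In their analysis of that iteration a solver for $(P_\lambda)$ is given, whereas without unimodality this solver is the main difficulty. Our tools have several precedents. The variable $1/D(x)$ and its convexity property come from [2, Lemma 17]. Algorithm 1 is a branch and bound method in the tradition of Piyavskii [11], and estimating the work of such a method by an integral is an idea found in [7]. Tangent cuts for convex line search appear in [2, 10]. Hidden dips and nested convex functions are standard devices for lower bounds [9]. To our knowledge Theorem 7 and the classification above are new.

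## 2. Bisection without Global Convexity

Throughout, increasing and decreasing are meant in the weak sense, $\epsilon>0$, and

$$\Lambda(z):=\lceil\log_2(1+z)\rceil .$$

Let $0<L<\infty$ and let $F:[0,L)\to\mathbb R$ be continuously differentiable. An evaluation at $t$ returns $F(t)$ and a number $\sigma(t)\ge0$, which estimates the rate of descent. For a known integer $\Gamma\ge1$ and an unknown $\tau\in(0,L]$ we impose the condition

$$\sigma\text{ is decreasing on }[0,\tau),\qquad \sigma(t)/\Gamma\le -F'(t)\le\sigma(t)\quad(0\le t<\tau). \tag{1}$$

No condition is imposed on $[\tau,L)$. Integrating (1) gives

$$\sigma(q)(q-s)/\Gamma\le F(s)-F(q)\le\sigma(s)(q-s)\qquad(0\le s<q<\tau). \tag{2}$$

In particular $F_\star:=\inf_{[0,\tau)}F$ is finite.

Let $Q$ be the set of evaluated points, with $0\in Q$, and let $U:=\min_QF$. A *gap* is an interval $[q,q+\ell]$ between consecutive points of $Q\cup\{L\}$. We call it *active* if

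$$F(q)-\sigma(q)\ell<U-\epsilon \tag{3}$$

and

$$\sigma(q)\le\sigma(s),\quad \sigma(q)(q-s)\le\Gamma\,(F(s)-F(q))\qquad\text{for all }s\in Q,\ s<q. \tag{4}$$

Test (3) asks whether the gap may contain an improvement. Test (4) asks whether the data are compatible with $q<\tau$.

ALGORITHM 1 (One-Sided Bisection).

**Step 1.** Evaluate at $0$. Let $Q:=\{0\}$ and $n:=\Lambda\big(\sigma(0)L/(\Gamma\epsilon)\big)$.

**Step 2.** If $|Q|=1+15\Gamma n$ or no gap is active, stop and return a point of $Q$ with value $U$.

**Step 3.** Choose an active gap with the largest value of $\sigma(q)\ell$. Evaluate at its midpoint, add this point to $Q$, and go to Step 2.

Gaps beyond $\tau$ may pass both tests. The proof of the next lemma shows that the choice in Step 3 limits the work spent on them.

LEMMA 1. *If (1) holds, then Algorithm 1 stops with $U\le F_\star+\epsilon$.*

*Proof.* If $n=0$, then $\sigma(0)=0$ and $F(0)=F_\star$. So let $n\ge1$ and consider an iteration that starts with $U>F_\star+\epsilon$.

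Let $[s,s+\ell']$ be the gap with $s<\tau\le s+\ell'$. By (2) we have $F(s)-F_\star\le\sigma(s)\ell'$, so this gap satisfies (3). It satisfies (4) by (1) and (2). Hence an active gap exists, and the gap $[q,q+\ell]$ chosen in Step 3 obeys

$$\sigma(q)\ell\ \ge\ F(s)-F_\star\ \ge\ U-F_\star\ >\ \epsilon. \tag{5}$$

It remains to show that fewer than $15\Gamma n$ gaps are bisected in such iterations. Every gap has length $\ell=2^{-j}L$ for some $j\ge0$, its left end is a multiple of $\ell$, and it is bisected at most once. Fewer than $2\Gamma$ such intervals have $\ell>L/\Gamma$. By (4) and (5) all other bisected gaps satisfy $\epsilon/\sigma(0)<\ell\le L/\Gamma$, which leaves at most $n$ lengths. We divide these gaps into three groups.

(i) $q=0$. There are at most $n$ such gaps.

(ii) $q\ge\tau$. Since $F(q)\ge U>F_\star$, relations (4) and (5) give

$$\sigma(q)(q-s)\le\Gamma\,(F(s)-F_\star)\le\Gamma\sigma(q)\ell .$$

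Thus $\tau\le q<\tau+\Gamma\ell$. There are at most $\Gamma$ such gaps of each length, and at most $\Gamma n$ in all.

(iii) $0<q<\tau$. Put $a(t):=F(t)-F_\star+\epsilon$, which is decreasing and at least $\epsilon$ on $[0,\tau)$. By (3) and (5),

$$a(q)=(F(q)-U+\epsilon)+(U-F_\star)\le2\sigma(q)\ell .$$

As $q\ge\ell$, it follows from (1) and (2) that

$$a(t)\le a(q)+\sigma(t)\ell\le3\sigma(t)\ell\le3\cdot2^n\epsilon\qquad(q-\ell\le t<q). \tag{6}$$

Fix $t$. For each length $\ell$, at most one gap of this group has $t\in[q-\ell,q)$, and by (6) only lengths $\ell\ge a(t)/(3\sigma(t))$ occur. The sum of $1/\ell$ over these lengths is at most $6\sigma(t)/a(t)$. Let $W$ be the interval $\{t\in[0,\tau):a(t)\le3\cdot2^n\epsilon\}$. The number of gaps in the group equals

$$\sum\int_{q-\ell}^q\frac{dt}{\ell}\ \le\ \int_W\frac{6\sigma(t)}{a(t)}\,dt\ \le\ 6\Gamma\int_W\frac{-a'(t)}{a(t)}\,dt\ \le\ 6\Gamma\ln(3\cdot2^n).$$

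The total is at most $2\Gamma+n+\Gamma n+6\Gamma\ln(3\cdot2^n)\le(4+6\ln6)\Gamma n<15\Gamma n$. ∎

We need two choices of $\sigma$, both computed from $F'(t)$ alone. The second allows a nonconvex stretch before the convex one.

LEMMA 2. *Let $0\le t_1\le t_2\le L$ be unknown. In each of the following cases Algorithm 1 stops with $U\le F(t)+\epsilon$ for all $t\in[0,t_2)$.*

*(a) $F'$ is increasing on $[0,t_2)$, and we take $\sigma=\max\{-F',0\}$ and $\Gamma=1$.*

*(b) For known $V,\eta>0$ we have $-F'\le V$ on $[0,L)$ and $-F'\ge\eta$ on $[0,t_1)$, while $F'$ is increasing on $[t_1,t_2)$. We take $\Gamma=\lceil V/\eta\rceil$ and*

$$\sigma(t)=\begin{cases}V&\text{if }-F'(t)\ge\eta,\\ \max\{-F'(t),0\}&\text{otherwise.}\end{cases}$$

*Proof.* Let $\tau$ be the first point of $[0,t_2)$ with $F'\ge0$, and let $\tau=t_2$ if there is none. In both cases $F$ is decreasing on $[0,\tau)$ and increasing on $[\tau,t_2)$. The claim is trivial if $\tau=0$. Otherwise it suffices to check (1), which is immediate in case (a).

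In case (b), $\sigma$ is an increasing function of $-F'$, so it is decreasing on $[t_1,t_2)$. On $[0,t_1)$ it has its largest possible value $V$. The inequalities in (1) follow from $V/\Gamma\le\eta$ and $-F'\le V$. ∎

## 3. A Replacement Model with Two Wear-Out Phases

Let $0<T\le\infty$ be the horizon; in [2] it is infinite. We assume that $c>0$, $d\ge0$, that $m$ and $h$ are continuous, that $m\ge0$, and that $h(z)>0$ for $z>0$. Problem $(P_\lambda)$ ranges over the finite ages in $[0,T]$, and $(P)$ over those with $D(x)>0$.

An age is *$\epsilon$-optimal* if its objective value exceeds the infimum by at most $\epsilon$. An *evaluation* at $x$ returns the exact values $N(x)$, $D(x)$ and $m(x)$. We regard $D(T)$ and the inverse $D^{\leftarrow}$ as known. The inverse is explicit if $h\equiv1$, as in the inspection and minimal repair models. In general it is obtained from a monotone equation, and we do not count that work.

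DEFINITION 3. A *shape* is a finite alternating word in the letters $\uparrow$ and $\downarrow$. The function $m$ has shape $S$ if its domain can be cut at finite ages into consecutive closed intervals on which $m$ is increasing or decreasing as $S$ prescribes. An interval may consist of a single point.

Thus a function of shape $S$ also has every shape that contains $S$ as a block. In this section $m$ has shape $\downarrow\uparrow\downarrow\uparrow$ with turning points $0\le b_1\le b_2\le b_3$. It is decreasing on $[0,b_1]$ and $[b_2,b_3]$, and increasing on $[b_1,b_2]$ and from $b_3$ on. If $m$ is constant on $[b_2,b_3]$, we redefine $b_3:=b_2$. The shape $\uparrow\downarrow\uparrow$ corresponds to $b_1=0$, and it includes the unimodal shape.

### 3.1. Locating the Optimal Solutions

Introduce $\psi(x):=m(x)D(x)-N(x)$. The following is a local form of [2, Lemma 17].

LEMMA 4. *The derivative of $g_\lambda$ with respect to the variable $D(x)$ is $m(x)-\lambda$. The derivative of $g$ with respect to the variable $-1/D(x)$ is $\psi(x)$. If $m$ is increasing (decreasing) on an interval, then so is $\psi$.*

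*Proof.* The function $N\circ D^{\leftarrow}$ has derivative $m\circ D^{\leftarrow}$, and the chain rule gives the first two claims. The third follows from the identity

$$\psi(y)-\psi(x)=(m(y)-m(x))D(x)+\int_x^y(m(y)-m(z))h(z)\,dz. \qquad∎$$

The description of the optimal set now extends by an elementary argument.

LEMMA 5. *Let $T=\infty$. If $(P_\lambda)$ has optimal solutions and $0$ is not among them, then its optimal set is $A_1$, $A_2$ or $A_1\cup A_2$, where*

$$A_1=\{x\in[b_1,b_2]:m(x)=\lambda\},\qquad A_2=\{x\ge b_3:m(x)=\lambda\}.$$

*Proof.* Every optimal solution satisfies $m(x)=\lambda$. By Lemma 4, $g_\lambda$ is concave in $D(x)$ on $[0,b_1]$ and on $[b_2,b_3]$, and a concave function with an interior minimum is constant. An optimal solution in $(0,b_1)$ would therefore make $0$ optimal. One in $(b_2,b_3)$ would make $m$ constant on $[b_2,b_3]$. Both are excluded, so the optimal set lies in $A_1\cup A_2$. Finally, each nonempty $A_i$ is an interval on which $g_\lambda$ is constant. ∎

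Suppose that $(P)$ has optimal solutions and all are positive. By [2, Lemma 7 and Theorem 12], $0$ is then not optimal for $(P_\lambda)$ when $\lambda\ge\lambda_\star$, and $(P)$ has the same optimal set as $(P_{\lambda_\star})$. So Lemma 5 also describes the solutions of $(P)$. For $b_2=b_3$ the set $A_1\cup A_2$ is a single interval, and we recover the description in [2, Theorem 16].

When $b_2<b_3$, ordinary bisection may fail.

EXAMPLE 6. Let $c=36$, $d=0$, $h\equiv1$ and $m(x)=1+170x-90x^2+\frac{44}{3}x^3$. This $m$ is positive and has shape $\uparrow\downarrow\uparrow$, and

$$\psi(x)=(x-1)(x-2)(x-3)(11x+6).$$

The local minima are $g(1)=95\frac23$ and $g(3)=97$. Bisection on the sign of $g'$, started on $(0,5]$, converges to the inferior age $3$.

### 3.2. Computing a Global Solution

We now prove the main upper bound. The turning points are not part of the input, and $(P)$ need not have an optimal solution.

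THEOREM 7. *Let $m$ have shape $\downarrow\uparrow\downarrow\uparrow$, and let a finite age $x_0>0$ with $b_3\le x_0\le T$ be given. For $(P_\lambda)$ assume also that $\lambda>0$ and that $x_0=T$ or $m(x_0)\ge\lambda$. Put*

$$M=\max\{m(x_0),g(x_0)\}\frac{N(x_0)}{c}\ \text{ for }(P),\qquad M=\max\{m(x_0),\lambda\}D(x_0)\ \text{ for }(P_\lambda).$$

*In each of the following cases a deterministic algorithm finds an $\epsilon$-optimal age with at most*

$$33\,\Gamma\left\lceil\log_2\Big(1+\frac{M}{\Gamma\epsilon}\Big)\right\rceil$$

*evaluations.*

*(a) The problem is $(P)$ or $(P_\lambda)$, $m$ has shape $\uparrow\downarrow\uparrow$, and $\Gamma=1$.*

*(b) The problem is $(P)$, a number $\kappa$ with $0<\kappa\le c-d\,m(0)$ is given, and $\Gamma=\lceil N(x_0)/\kappa\rceil$.*

*(c) The problem is $(P_\lambda)$ with $p(\lambda)\le0$, $\kappa$ is as in (b), and $\Gamma=\lceil2\lambda D(x_0)/\kappa\rceil$.*

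*Proof.* We run Algorithm 1 at most twice and return the best age found. A run with $L=0$ only evaluates its starting age. By continuity, the guarantee of Lemma 2 extends to $t_2$ whenever $t_2$ corresponds to a feasible age. In cases (b) and (c), Lemma 4 gives

$$-\psi(x)\ge-\psi(0)\ge\kappa\qquad(0\le x\le b_1). \tag{7}$$

*Problem $(P)$.* Define $\alpha\le x_0$ by $D(\alpha)=\max\{d,c/g(x_0)\}$. Every feasible $x<\alpha$ has $g(x)\ge c/D(x)>g(x_0)$ and can be ignored. Write $b_i'=\max\{\alpha,b_i\}$. By Lemma 4, $g$ is concave in $-1/D(x)$ on $[b_2',b_3']$, so its minimum there lies at an end point. It is therefore enough to come within $\epsilon$ of the infima over $x\ge b_3'$ and over $[\alpha,b_2']$.

The first run starts at $x_0$ and uses Lemma 2(a).

- If $\psi(x_0)\le0$, then $g\ge g(x_0)$ on $[b_3',x_0]$. Take $F(t)=g(x)$ with $t=1/D(x_0)-1/D(x)$ and $x_0\le x<T$. This $F$ is convex. Moreover $L\le1/D(x_0)$, even for $T=\infty$, so $\sigma(0)L\le g(x_0)\le M$.
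- If $\psi(x_0)>0$, then $g$ is increasing beyond $x_0$. Take $F(t)=g(x)$ with $t=1/D(x)-1/D(x_0)$ and $\alpha<x\le x_0$. This $F$ is convex as long as $x\ge b_3'$. Since $L\le g(x_0)/c$, we have $\sigma(0)L\le m(x_0)D(x_0)g(x_0)/c\le M$.

Either way the run comes within $\epsilon$ of the infimum over $x\ge b_3'$.

The second run takes $F(t)=g(x)$ with $t=1/D(\alpha)-1/D(x)$ and $\alpha\le x<x_0$. Here $-F'=-\psi\le N(x_0)$, and $N(x_0)L\le M$. Let $t_1,t_2$ correspond to $b_1',b_2'$. In case (a) we have $t_1=0$, and Lemma 2(a) applies. In case (b), by (7), Lemma 2(b) applies with $V=N(x_0)$ and $\eta=\kappa$. So this run comes within $\epsilon$ of the minimum over $[\alpha,b_2']$.

*Problem $(P_\lambda)$.* The function $g_\lambda$ is increasing beyond $x_0$ and concave in $D(x)$ on $[b_2,b_3]$. Hence there is an optimal solution $x_\lambda$ in $[0,b_2]\cup[b_3,x_0]$.

The first run takes $F(t)=g_\lambda(x)$ with $t=D(x_0)-D(x)$ and $0<x\le x_0$, and uses Lemma 2(a). It has $\sigma(0)L\le m(x_0)D(x_0)\le M$, and it succeeds if $x_\lambda\ge b_3$. The second run has to succeed if $x_\lambda\le b_2$. In case (a) we take $t=D(x)-d$ with $0\le x<x_0$ and again use Lemma 2(a), now with $\sigma(0)L\le\lambda D(x_0)\le M$.

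In case (c) we first evaluate at the ages $y_i$ given by

$$D(y_i)=d+i\,(D(x_0)-d)/\Gamma,\qquad 0\le i<\Gamma .$$

Let $y$ be the first of them with $g_\lambda(y)\le\kappa/2$. Such an age exists, and $y\le x_\lambda$. Indeed, $N$ is increasing, so the last $y_i\le x_\lambda$ satisfies

$$g_\lambda(y_i)\le p(\lambda)+\lambda D(x_0)/\Gamma\le\kappa/2 .$$

If $y<b_1$, then (7) yields

$$(\lambda-m(y))D(y)=-\psi(y)-g_\lambda(y)\ge\kappa/2 .$$

As $m$ is decreasing on $[y,b_1]$, it follows that $\lambda-m\ge\eta:=\kappa/(2D(x_0))$ there.

The second run takes $F(t)=g_\lambda(x)$ with $t=D(x)-D(y)$ and $y\le x<x_0$. Lemma 2(b) applies with this $\eta$ and $V=\lambda$, where $t_i$ corresponds to $\max\{y,b_i\}$. Also $VL\le M$. If $x_\lambda\le b_2$, then $x_\lambda\in[y,b_2]$ and the run succeeds.

*Number of evaluations.* Bernoulli's inequality gives $\Lambda(z)\le\Gamma\Lambda(z/\Gamma)$. With $n=\Lambda(M/(\Gamma\epsilon))\ge1$, each run therefore takes at most $1+15\Gamma n$ evaluations. The total is at most $\Gamma+2(1+15\Gamma n)\le33\Gamma n$. ∎

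For $d=0$ one may always take $\kappa=c$. For $d>0$ a positive $\kappa$ exists exactly when $m(0)<g(0)$. The condition $p(\lambda)\le0$ holds whenever $\lambda\ge g(x)$ for some feasible $x$, and so for every subproblem met by Dinkelbach's algorithm.

For a finite horizon, $x_0=T$ always qualifies. For an infinite horizon some information about the tail of $m$ is needed. To see this, take $c=1$, $d=0$ and $h\equiv m\equiv1$. A deterministic algorithm that stops on this model returns an age with $g>1$. It returns the same age if $m$ drops to $1/2$ beyond all the ages it used, although then $\lambda_\star=1/2$.

## 4. Complexity Results

We now show that neither the class of shapes nor the dependence on $\kappa$ in Theorem 7 can be improved. Call a model *normalized with margin $\kappa$* if

$$T=c=d=1,\qquad h\equiv1,\qquad 0<m\le2,\qquad m(0)\le1-\kappa .$$

An algorithm knows the shape, $\kappa$ and $\epsilon$, and learns about $m$ only through evaluations. It must evaluate the age it returns, which costs at most one extra evaluation. A randomized algorithm must respect its bound on the number of evaluations in every run, and must succeed with probability at least $1/2$ on every model of the class. For $(P_\lambda)$ a number $\lambda\in[\lambda_\star,2]$ is part of the input. Throughout this section

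$$0\le\kappa\le1/32,\qquad 0<\epsilon\le1/512,$$

and $\kappa^{-1}\ln(1+\kappa/\epsilon)$ is read as $1/\epsilon$ if $\kappa=0$.

Hard models are easiest to describe in the variable $t=x/(1+x)\in[0,\frac12]$. Let $F$ be continuously differentiable with $F(0)=1$ and $|F'|\le\frac12$, and put $N(x)=(1+x)F(t)$. Then

$$g(x)=F(t),\qquad m(x)=F(t)+(1-t)F'(t)\in[\tfrac12,\tfrac32].$$

This model is normalized with margin $\kappa$ if $F'(0)\le-\kappa$, and an evaluation reveals exactly $F(t)$ and $F'(t)$. Moreover $m$ inherits the shape of $F'$, because for $x_1<x_2$

$$m(x_2)-m(x_1)=(1-t_2)(F'(t_2)-F'(t_1))+\int_{t_1}^{t_2}(F'(t)-F'(t_1))\,dt .$$

We say that $F$ has *target* $I$ at level $\lambda$ if $F\ge\lambda$ outside the interval $I$ and $\min F<\lambda-\epsilon$. Then $\lambda>\lambda_\star$. Since $g_\lambda=D\,(g-\lambda)$ and $D\ge1$, every $\epsilon$-optimal age of $(P)$ or $(P_\lambda)$ has $t\in I$. A successful algorithm must therefore evaluate in $I$.

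LEMMA 8. *For normalized models of shape $\uparrow$, every randomized algorithm for $(P)$ or $(P_\lambda)$ needs at least $\frac14\lfloor\log_{32}(1/(16\epsilon))\rfloor$ evaluations.*

*Proof.* Let $n=\lfloor\log_{32}(1/(16\epsilon))\rfloor\ge1$, and let $\omega_1,\dots,\omega_n$ be independent uniform signs. Starting from $z_0=\rho_0=\frac14$, $\beta_0=\frac12$ and $v_0=\frac78$, define

$$z_{j+1}=z_j+\omega_{j+1}\frac{\rho_j}{4},\quad \rho_{j+1}=\frac{\rho_j}{8},\quad \beta_{j+1}=\frac{\beta_j}{4},\quad v_{j+1}=v_j+\frac{\beta_j\rho_j}{2}.$$

Put $C_j(t)=v_j+\beta_j|t-z_j|$ and $I_j=(z_j-\rho_j,z_j+\rho_j)$. The two possible intervals $I_{j+1}$ are disjoint and lie within distance $3\rho_j/8$ of $z_j$. Hence $C_j\le v_{j+1}\le C_{j+1}$ on $I_{j+1}$. On the other hand, for $|t-z_j|\ge3\rho_j/4$,

$$C_{j+1}(t)\le v_j+\beta_j\Big(\frac{9\rho_j}{16}+\frac{|t-z_j|}{4}\Big)\le C_j(t),$$

and such a $t$ lies outside all later intervals. Consequently $C:=\max_{j\le n}C_j$ satisfies $C(z_n)=v_n$, and $C=\max_{i\le j}C_i$ wherever $|t-z_j|\ge3\rho_j/4$.

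Let $F(t)$ be the mean of $C$ over $[t-\delta,t+\delta]$, where $0<\delta<\min\{\rho_n/4,2\epsilon\}$. Then $F$ is convex and continuously differentiable, with

$$|F'|\le\tfrac12,\qquad F(0)=1,\qquad F'(0)=-\tfrac12,\qquad C\le F\le C+\delta/2 .$$

As $\beta_n\rho_n=32^{-n}/8\ge2\epsilon$, it has target $I_n$ at the level $\lambda=v_n+\beta_n\rho_n$, which does not depend on the signs. For $t\notin I_j$ the values $F(t)$ and $F'(t)$ depend only on $\omega_1,\dots,\omega_j$.

After an evaluation at $t$, disclose $\omega_1,\dots,\omega_j$ for the first $j\ge1$ with $t\notin I_j$, or all signs if $t\in I_n$. The disclosed signs determine the answer, and the others remain independent and uniform. A newly disclosed $\omega_j$ is followed by $\omega_{j+1}$ only if $t\in I_j$, which has conditional probability at most $1/2$. So each evaluation discloses at most two new signs in expectation.

Success requires all $n$ signs to be disclosed. By Markov's inequality, $K$ evaluations achieve this with probability at most $2K/n$. Hence $K\ge n/4$. ∎

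LEMMA 9. *For normalized models with margin $\kappa$, every randomized algorithm for $(P)$ or $(P_\lambda)$ needs at least*

$$\frac12\left\lfloor\frac{\ln(1+\kappa/\epsilon)}{256\,\kappa}\right\rfloor$$

*evaluations for the shape $\downarrow\uparrow\downarrow$, and at least $\frac12\lfloor1/(256\epsilon)\rfloor$ for the shape $\uparrow\downarrow\uparrow\downarrow$.*

*Proof.* Let $B(u)=(1-u^2)^2$ for $|u|\le1$ and $B(u)=0$ otherwise. The *dip* on $(z-r,z+r)$ is the function $t\mapsto-\frac r8B((t-z)/r)$. It is continuously differentiable and has depth $r/8$. Its derivative has shape $\downarrow\uparrow\downarrow$ and absolute value below $\frac14$.

Suppose that $n$ functions arise from a common function $F_0$ by adding one dip each, on disjoint open intervals. Suppose also that each has its interval as target, at a common level. Fix the random choices of an algorithm with $K$ evaluations and run it with the answers of $F_0$. It visits at most $K$ of the intervals. On a function whose interval is not visited it makes the same run, and fails. The average probability of success is thus at most $K/n$, and so $K\ge n/2$.

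For the first bound take $F_0(t)=1-\kappa t$, $\lambda=1-\kappa/2$ and $n=\lfloor\ln(1+\kappa/\epsilon)/(256\kappa)\rfloor$. Define

$$w_0=0,\qquad e_i=\kappa w_i+\epsilon,\qquad w_{i+1}=w_i+64e_i .$$

Then $e_i=\epsilon(1+64\kappa)^i$. For $\kappa>0$ this gives

$$w_n\le\frac\epsilon\kappa\Big(\big(1+\kappa/\epsilon\big)^{1/4}-1\Big)\le\frac14 ,$$

and for $\kappa=0$ we have $w_n=64\epsilon n\le\frac14$.

For $0\le i<n$ add to $F_0$ the dip on $(\frac12-w_{i+1},\frac12-w_i)$, which has radius $32e_i$. The resulting model is normalized with margin $\kappa$ and has shape $\downarrow\uparrow\downarrow$. Outside the dip $F\ge\lambda$. At its centre $F$ equals

$$\lambda+\kappa(w_i+32e_i)-4e_i\le\lambda-2e_i<\lambda-\epsilon .$$

So the interval is a target, as required.

For the second bound take $F_0(t)=1-t/2+t^2$ on $[0,\frac14]$ and $F_0=\lambda=\frac{15}{16}$ on $[\frac14,\frac12]$. The constant part has room for $\lfloor1/(256\epsilon)\rfloor$ disjoint dips of radius $32\epsilon$ and depth $4\epsilon$. Each gives a normalized model of shape $\uparrow\downarrow\uparrow\downarrow$ with margin $\frac12\ge\kappa$. ∎

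For the shape $\downarrow$ an end point is optimal, by Lemma 4. The next theorem settles all other shapes.

THEOREM 10. *Let $0\le\kappa\le1/32$ and $0<\epsilon\le1/512$, and consider the normalized models with margin $\kappa$ and a given shape $S$ other than $\downarrow$. Up to absolute constant factors, the least number of evaluations that guarantees an $\epsilon$-optimal age is*

*(a) $\ln(1/\epsilon)$ if $S$ is one of $\uparrow$, $\uparrow\downarrow$, $\downarrow\uparrow$, $\uparrow\downarrow\uparrow$;*

*(b) $\kappa^{-1}\ln(1+\kappa/\epsilon)$ if $S$ is $\downarrow\uparrow\downarrow$ or $\downarrow\uparrow\downarrow\uparrow$;*

*(c) $1/\epsilon$ for every other $S$.*

*This holds for $(P)$ and for $(P_\lambda)$ with $\lambda_\star\le\lambda\le2$, and for deterministic as well as randomized algorithms.*

*Proof.* The shapes in (a), (b) and (c) contain the blocks $\uparrow$, $\downarrow\uparrow\downarrow$ and $\uparrow\downarrow\uparrow\downarrow$, respectively. Since at least one evaluation is always needed, Lemmas 8 and 9 give the lower bounds.

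For the upper bounds, note that $g$ and $g_\lambda$ have Lipschitz constant $2$. A uniform grid therefore solves every case with $O(1/\epsilon)$ evaluations. This proves (c). It also proves (b) for $\kappa<\epsilon$, where $\kappa^{-1}\ln(1+\kappa/\epsilon)\ge(\ln2)/\epsilon$.

In the remaining cases apply Theorem 7 with $x_0=1$. We have $M\le6$, $1\le N(1)\le3$ and $\frac12\le\lambda_\star\le\lambda\le2$. Also $p(\lambda)\le0$, because $\lambda_\star$ is attained. Theorem 7(a) now gives (a). For (b) with $\kappa\ge\epsilon$ we have $1/\kappa\le\Gamma\le9/\kappa$, so the number of evaluations is at most

$$297\,\kappa^{-1}\Lambda(6\kappa/\epsilon)=O\big(\kappa^{-1}\ln(1+\kappa/\epsilon)\big). \qquad∎$$

The condition $p(\lambda)\le0$ in Theorem 7(c) cannot be dropped. For $F_0(t)=1-\kappa t$ and $\lambda=1-\kappa$ we have $g_\lambda\equiv\kappa$. A dip of radius $32\epsilon$ anywhere in $[\frac14,\frac12]$ lowers the minimum of $g_\lambda$ by at least $4\epsilon$. By the argument of Lemma 9, this subproblem needs order $1/\epsilon$ evaluations for the shape $\downarrow\uparrow\downarrow$, even when $\kappa=1/32$.

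Finally, for $\kappa>0$ the lower bounds do not depend on the choice $d=1$. Shift any model of Lemma 8 or 9 to the interval $[1,2]$, extend its initial marginal cost $m_0<1$ as a constant over $[0,1]$, and put $d=0$ and $c=1-m_0$. The shape is unchanged, and $g\ge1\ge\lambda$ on the added part, so the targets are unchanged as well. The same lower bounds therefore hold for the classical minimal repair model with a finite horizon.
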